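\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Adding up the eggs: the convolution of increasing functions is fractionally superadditive up to a logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Dubey, Sahi and Wang showed that the coin-tossing convolution $f\star g$ of two increasing functions on the subsets of a finite set $H$ is increasing. Thus the gain $\Gamma(S)=f\star g(S)-f\star g(\emptyset)$ from pooling the independent risks in $S$ is largest when $S=H$. We prove that the gains of different sets also add up, to within a logarithm. If $f$ and $g$ have correlation coefficient $r>0$, and the weights $\lambda_S\ge0$ cover each element at most once, then
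\[
\sum\nolimits_S\lambda_S\,\Gamma(S)\le 2\log(e/r)\,\Gamma(H).
\]
The sets may overlap, the coins may have any biases, and the constant $2$ is best possible. It follows that the cooperative game $\Gamma$ has a non-empty approximate core. The case of singletons removes a logarithm from the quantitative Harris inequality of De, Nadimpalli and Servedio for finite product spaces. We also prove a version for $n$ increasing functions with values in $[0,1]$, with constants depending on $n$, and the optimal reverse hypercontractive inequality with equal exponents for resampling on a finite product space.

\bigskip

\textbf{Keywords:} Harris inequality, Shearer's inequality, increasing functions, concentrating risk, approximate core, reverse hypercontractivity.\medskip

\textbf{Mathematics Classification -- MSC2020}: 60E15, 91A12, 94A17.

\textbf{Economics Classification -- JEL}: C60, C71, D81.

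\section*{Introduction}

\begin{quotation}
{\small ``My ventures are not in one bottom trusted, nor to one place.'' --- W. Shakespeare (The Merchant of Venice)}

{\small ``Two are better than one; because they have a good reward for their labour.'' --- Ecclesiastes 4:9}
\end{quotation}

Suppose that each agent $h$ in a finite set $H$ has two items to deliver, and that any shipment by $h$ arrives with probability $p_h$, independently of all other shipments. The agents in a set $S$ \emph{pool} their items in one shipment, and the others send them separately. A principal receives $f(S_1)g(S_2)$, where $S_i$ is the set of agents whose $i$-th item arrives. Her expected payoff is denoted by $f\star g(S)$. The main theorem of Dubey, Sahi and Wang \cite{DSW} says that if $f$ and $g$ are increasing then $f\star g$ is increasing too, so that she does best to have every agent pool.

This settles the direction in which she should move, but says little about how much she will gain. Write
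\[
\Gamma(S)=f\star g(S)-f\star g(\emptyset).
\]
If a hundred different groups would each bring a gain of one dollar, monotonicity guarantees only one dollar from all of them together. One would like the gains to add, but in general they do not. Take two agents with $p_1=p_2=1/2$, let $f$ indicate that both deliver, and let $g$ indicate that at least one does. Then $\Gamma(\{1\})=\Gamma(\{2\})=\Gamma(\{1,2\})=1/16$.

Our main result, Theorem \ref{th:main}, determines how far this can go. Note that $\Gamma(H)$ is the covariance of $f$ and $g$ under full pooling. Suppose that it is positive (otherwise all gains vanish), let $r$ be the correlation coefficient, and put
\[
\Lambda=2\log(e/r).
\]
Logarithms are natural. We prove that, for increasing $f,g$ and weights $\lambda_S\ge0$,
\begin{equation}\label{=intro}
\sum_{S\ni h}\lambda_S\le1\ \text{ for all }h\qquad\Longrightarrow\qquad
\sum_S\lambda_S\,\Gamma(S)\le\Lambda\,\Gamma(H).
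\end{equation}
The factor $\Lambda$ depends on nothing but $r$, and its constant $2$ cannot be lowered. The theorem gives such a bound for every increment $f\star g(U)-f\star g(T)$ with $T\subseteq U$, whereas the theorem of \cite{DSW} is the statement that these increments are non-negative.

We explain the result by returning to the examples of \cite{DSW}. In stochastic production it limits what a lottery among small groups can achieve (Section \ref{sec:prod}). A corporate merger shows that the constant is sharp (Section \ref{sec:merger}). A military example illustrates a by-product of the proof that needs no monotonicity (Section \ref{sec:mil}). Section \ref{sec:many} treats many inputs, and Section \ref{sec:game} restates \eqref{=intro} as a result on dividing the gain among the agents.

The inequality $\Gamma(H)\ge0$ is due to Harris \cite{Harris}, and there are relatives of the theorem of \cite{DSW} for random sets \cite{KKM} and for adaptively chosen sets \cite{Gladkov}. The work closest to ours is on lower bounds for $\Gamma(H)$ in terms of $w=\sum_h\Gamma(\{h\})$, which is the case of singletons in \eqref{=intro}. For Boolean functions and fair coins, Talagrand \cite{Talagrand} proved $\Gamma(H)\ge cw/\log(e/w)$. Keller extended this to biased coins, with a constant that degenerates with the bias (see the account in \cite{DNS}), and Keller, Mossel and Sen \cite{KMS} treated Gaussian space. De, Nadimpalli and Servedio \cite{DNS} obtained a universal constant for finite product spaces and functions of $L^2$-norm at most one, but their bound is of order $w/\log^2(e/w)$. Corollary \ref{cor:chains} replaces it by $w/(8\log(e/w))$. For fair coins there are also refinements that use symmetry or higher Fourier coefficients \cite{KKM,Eldan,CLWW,CLL}; these go in another direction, and we do not claim to recover them.

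We know of no earlier bound of this kind for overlapping sets when $f\ne g$. For $f=g$ the inequality \eqref{=intro} holds with $1$ in place of $\Lambda$. This is a known variance analogue of Shearer's entropy inequality \cite{CGFS}; see \cite{MB}, and see \cite{GP} for the link with cooperative games. It holds because $\Gamma(S)$ is then a sum of squared Fourier coefficients. When $f\neq g$ the corresponding terms have both signs, and that argument is not available.

\section{Example 1: Stochastic production with a lottery}\label{sec:prod}

Supplier $h$ holds amounts $x_h,y_h\ge0$ of two inputs, and an entrepreneur combines what she receives by a Cobb-Douglas technology. Thus
\[
f(A)=\Big(\sum\nolimits_{h\in A}x_h\Big)^{\alpha},\qquad g(A)=\Big(\sum\nolimits_{h\in A}y_h\Big)^{\beta},\qquad\alpha,\beta>0.
\]
Suppose that the suppliers dislike pooling, and each will agree to it with probability at most $\delta>0$. Before anything is shipped, the entrepreneur draws the set $\mathbf S$ of pooling suppliers by a lottery of her own design. She is free to correlate the draws, so that suppliers who complement one another are picked together.

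\bigskip

\emph{Can a clever lottery capture most of the gain from full pooling?}

\bigskip

It cannot, unless $r$ is exponentially small in $1/\delta$.

\begin{proposition}\label{prop:lottery}
Let $f,g$ be any increasing functions with $\Gamma(H)>0$. If $\Pr(h\in\mathbf S)\le\delta$ for all $h$, then $\E\,\Gamma(\mathbf S)\le\delta\Lambda\,\Gamma(H)$.
\end{proposition}

\begin{proof}
See Section \ref{pf:lottery}.
\end{proof}

\section{Example 2: Corporate merger by districts}\label{sec:merger}

Two companies have the same shareholders, who are divided into $N$ districts of $m$ members each. A ballot in favor of merger is returned with probability $p$, and pooling means that one ballot counts in both companies. The \emph{score} of a district that returns $k$ ballots is $(k-mp)/\sqrt{mp(1-p)}$. Fix $t>0$. The first company approves ($f=1$) if \emph{some} district scores above $t$. The second approves ($g=1$) if \emph{every} district scores above $-t$. Then $f\star g(S)$ is the probability of merger.

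A consultant computes the value $\Gamma(\{h\})$ of a joint ballot for each shareholder separately, and reports the sum.

\bigskip

\emph{By how much can the report overstate $\Gamma(H)$?}

\bigskip

By \eqref{=intro} the factor is at most $2+2\log(1/r)$, and this is asymptotically attained.

\begin{proposition}\label{prop:sharp}
For any $0<p<1$, $c<2$ and $C$, there are $N,m,t$ such that $\Gamma(H)>0$ and
\[
\sum\nolimits_h\Gamma(\{h\})>\big(C+c\log(1/r)\big)\,\Gamma(H).
\]
\end{proposition}

\begin{proof}
See Section \ref{pf:sharp}.
\end{proof}

\section{Example 3: Military tactics with conflicting aims}\label{sec:mil}

Two weapons are sent to each site $h$, on one missile or on two, and a missile hits with probability $p_h$. The mission succeeds if the set of sites reached by the first weapon lies in a collection $\mathcal A$, and the set reached by the second lies in a collection $\mathcal B$. We now allow $\mathcal A$ and $\mathcal B$ to be arbitrary. For instance, the aim may be to disable one network while leaving part of the other in service. Firing jointly can then do harm.

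\bigskip

\emph{How much is lost if a random fraction of the sites must be served by one missile?}

\begin{proposition}\label{prop:mil}
Let $\pi$ be the probability of success when all weapons are fired separately. If each site is independently assigned joint firing with probability $\rho<1$, then the probability of success is at least $\pi^{1/(1-\rho)}$.
\end{proposition}

\begin{proof}
See Section \ref{pf:mil}.
\end{proof}

\begin{remark}
For fair coins this follows from Borell's inequality \cite{Borell}. For general product spaces and two events of probability $\varepsilon$, Mossel, Oleszkiewicz and Sen \cite{MOS} gave the bound $\varepsilon^{(2-\sqrt\rho)/(1-\sqrt\rho)}$. Here it becomes $\varepsilon^{2/(1-\rho)}$.
\end{remark}

\section{Example 4: Stochastic production with many inputs}\label{sec:many}

Now let there be $n\ge2$ inputs, and let the output be $\prod_kf_k(S_k)$, where $S_k$ is the set of suppliers whose $k$-th input arrives. Let $\Phi(S)$ be the expected output when each supplier in $S$ sends a single shipment and each of the others sends $n$ separate ones. It is shown in \cite{DSW} that $\Phi$ is increasing if the $f_k$ are non-negative and increasing. Here too the gains add up.

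\begin{proposition}\label{prop:many}
Let $f_1,\dots,f_n$ be increasing with values in $[0,1]$, and suppose that $\Delta=\Phi(H)-\Phi(\emptyset)>0$. For weights $\lambda_S$ as in \eqref{=intro},
\[
\sum\nolimits_S\lambda_S\big[\Phi(S)-\Phi(\emptyset)\big]\le6n\,\Delta\log(n^2/\Delta).
\]
\end{proposition}

\begin{proof}
See Section \ref{pf:many}.
\end{proof}

We do not claim that the dependence on $n$ is optimal.

\section{A game-theoretic formulation}\label{sec:game}

Return to two inputs, and regard $\Gamma$ as a cooperative game: the worth of a coalition is the gain that it creates by pooling when nobody else does. A division of $\Gamma(H)$ is in the \emph{core} if every coalition receives at least its worth. The two-agent example of the introduction has an empty core. However, all the claims can be met at once after a logarithmic discount.

\begin{proposition}\label{prop:core}
If $f,g$ are increasing and $\Gamma(H)>0$, there are payments $\xi_h\ge0$ with
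\[
\sum\nolimits_{h\in H}\xi_h=\Gamma(H),\qquad\sum\nolimits_{h\in S}\xi_h\ge\Gamma(S)/\Lambda\quad\text{for all }S\subseteq H.
\]
This fails in general if $\Lambda$ is replaced by $C+c\log(1/r)$ with $C>0$ and $0\le c<2$.
\end{proposition}

\begin{proof}
See Section \ref{pf:core}.
\end{proof}

\section{Proofs}

We begin with the general theorem. Let $X=(X_h)_{h\in H}$ be independent coins with $\Pr(X_h=1)=p_h$, and identify $X$ with a random subset of $H$. Coins with $p_h\in\{0,1\}$ play no role, so we assume $0<p_h<1$. For a function $u$ of $X$ we write $u_S=\E[u\mid X_S]$, where $X_S=(X_h)_{h\in S}$, and we put $\langle u,v\rangle=\E[uv]$. The two sets of deliveries are independent once the shared coins are known, so
\[
f\star g(S)=\E[f_S\,g_S].
\]
For any set function $F$ we write $\partial_hF(A)=F(A\cup\{h\})-F(A\setminus\{h\})$.

\begin{definition}
A \emph{packing} of $A\subseteq H$ is a family of weights $\lambda_S\ge0$, $S\subseteq A$, whose \emph{loads} $\ell_h=\sum_{S\ni h}\lambda_S$ are all at most $1$.
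\end{definition}

\begin{theorem}\label{th:main}
Let $f,g$ be real-valued increasing functions, let $T\subseteq U\subseteq H$, and let $\lambda$ be a packing of $U\setminus T$. Put
\begin{gather*}
\Delta=f\star g(U)-f\star g(T),\qquad V=\|f_U-f_T\|_2\,\|g_U-g_T\|_2,\\
W=\sum\nolimits_S\lambda_S\big[f\star g(T\cup S)-f\star g(T)\big].
\end{gather*}
Then $\Delta$ and $W$ lie in $[0,V]$, and
\begin{equation}\label{=main}
W\le2\,\Delta\log(eV/\Delta),
\end{equation}
where the right side is read as $0$ if $\Delta=0$.
\end{theorem}

For $T=\emptyset$ and $U=H$ we have $\Delta/V=r$, and \eqref{=main} is \eqref{=intro}.

The plan is to let coalitions join the pool at random times. The payoff initially grows at rate $W$, and we show that this rate cannot fall too fast. For single coordinates, interpolation of this kind and the use of reverse hypercontractivity on derivatives are familiar \cite{KMS,KKM,CC}, as is smoothing the derivatives in order to compare them with variances \cite{Eldan,CLWW}. With overlapping coalitions the interpolating operators are in general not tensor products and do not form a semigroup. Lemma \ref{lem:key} provides a substitute for those tools.

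Given a packing, attach to each $S$ a Poisson clock of rate $\lambda_S$, the clocks being independent of each other and of $X$. For $0\le\rho<1$, the \emph{pool} $R_\rho$ is the union of the sets whose clocks have rung by time $-\log(1-\rho)$. For every set function $F$ the forward equation of this Markov chain reads
\begin{equation}\label{=gen}
(1-\rho)\frac{d}{d\rho}\E F(R_\rho)=\sum\nolimits_S\lambda_S\,\E\big[F(R_\rho\cup S)-F(R_\rho)\big].
\end{equation}
Order $H$, put $S_{<h}=\{i\in S:i<h\}$, and let $R^h_\rho$ be the pool formed using only the sets that do not contain $h$. The event $h\notin R_\rho$ has probability $(1-\rho)^{\ell_h}$ and is independent of $R_\rho^h$, and on this event $R_\rho=R^h_\rho$. Adding the elements of $S$ one at a time in \eqref{=gen}, we get
\begin{equation}\label{=der}
\frac{d}{d\rho}\E F(R_\rho)=\sum_S\sum_{h\in S}\lambda_S(1-\rho)^{\ell_h-1}\,\E\,\partial_hF(S_{<h}\cup R^h_\rho).
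\end{equation}
Finally, define
\[
K_\rho u=\sum\nolimits_A\Pr(R_\rho=A)\,u_A .
\]
This operator is self-adjoint, preserves order, and fixes constants. We have $K_0u=\E u$ and $\langle u,K_\rho v\rangle=\E[u\star v(R_\rho)]$.

The next three lemmas use no monotonicity, and hold for any independent finite-valued variables $X_h$. The first is a variant of Shearer's inequality, proved by the usual supermodularity argument (cf.\ \cite{MT}).

\begin{lemma}\label{lem:shearer}
Let $u\ge0$ have mean $1$, and put $d_u(S)=\E[u_S\log u_S]$. Then $\E\,d_u(R_\rho)$ is a convex function of $\rho$ that vanishes at $0$, and
\[
\rho\sum\nolimits_S\lambda_S\,d_u(S)\le\E\,d_u(R_\rho).
\]
\end{lemma}

\begin{proof}
For $h\notin A$ we have $\partial_hd_u(A)=\E[u_{A\cup h}\log(u_{A\cup h}/u_A)]\ge0$. If $A\subseteq A'$ and $h\notin A'$, then by independence the conditional expectation of the pair $(u_{A'\cup h},u_{A'})$ given $X_{A\cup h}$ is $(u_{A\cup h},u_A)$. Since $x\log(x/y)$ is jointly convex, $\partial_hd_u(A)\le\partial_hd_u(A')$. As $\ell_h\le1$, every term of \eqref{=der} for $F=d_u$ is therefore increasing in $\rho$. This proves convexity, and the inequality compares the function with its tangent at $0$.
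\end{proof}

\begin{lemma}\label{lem:rate}
Let $u,v>0$ and $0\le\rho<\sigma<1$, and write $R=R_\rho$, $Q=R_\sigma$. Then
\[
(\sigma-\rho)\frac{d}{d\rho}\langle u,K_\rho v\rangle\ge
\E\Big[u\,v_R\log\frac{v_R}{u_Q}\Big]+\E\Big[v\,u_R\log\frac{u_R}{v_Q}\Big],
\]
where the expectations are over both $X$ and the clocks.
\end{lemma}

\begin{proof}
Let $\psi(x)=x\log x-x+1\ge0$. We claim that for $x,y>0$,
\begin{equation}\label{=point}
(x-1)(y-1)\ge-\psi(x)-\psi(y).
\end{equation}
By symmetry it suffices to treat $x>1$ and $y=1-s$ with $0<s<1$. Maximizing over $x$ gives
\[
s(x-1)-\psi(x)\le e^s-1-s=\sum_{k\ge2}\frac{s^k}{k!}\le\sum_{k\ge2}\frac{s^k}{k(k-1)}=\psi(1-s),
\]
which is \eqref{=point}.

If $u,v$ have mean $1$, then \eqref{=point} applied to $u_S,v_S$ gives $u\star v(S)-1\ge-d_u(S)-d_v(S)$. Sum with weights $\lambda_S$, apply Lemma \ref{lem:shearer}, and rescale. For $u,v$ with arbitrary means $\bar u,\bar v$ and for $0<s<1$, this gives
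\begin{equation}\label{=start}
s\sum_S\lambda_S\big[u\star v(S)-\bar u\bar v\big]\ge
-\bar v\,\E\Big[u\log\frac{u_{R_s}}{\bar u}\Big]-\bar u\,\E\Big[v\log\frac{v_{R_s}}{\bar v}\Big].
\end{equation}

Now condition on $R$ and $X_R$. As functions of the remaining coordinates, $u$ and $v$ have means $u_R$ and $v_R$. The sets $S\setminus R$ with weights $\lambda_S$ form a packing (we add the weights of sets that coincide). By the Markov property, $Q\setminus R$ is distributed as its pool at the parameter $s=(\sigma-\rho)/(1-\rho)$. Apply \eqref{=start}, average over the conditioning, and use \eqref{=gen}. The result is
\[
(\sigma-\rho)\frac{d}{d\rho}\langle u,K_\rho v\rangle\ge
\E\Big[u\,v_R\log\frac{u_R}{u_Q}\Big]+\E\Big[v\,u_R\log\frac{v_R}{v_Q}\Big].
\]
Both $uv_R$ and $vu_R$ have conditional expectation $u_Rv_R$ given $(R,X_R)$. So the two numerators can be exchanged without altering the sum.
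\end{proof}

\begin{lemma}\label{lem:key}
Let $u,v\ge0$ and $0<\rho<\sigma<1$, and put $\eta=(1-\rho/\sigma)^2$. Then
\[
\E u\;\E v\le\langle u,K_\rho v\rangle^{\eta}\,\big(\langle u,K_\sigma u\rangle\langle v,K_\sigma v\rangle\big)^{(1-\eta)/2}.
\]
\end{lemma}

\begin{proof}
By continuity and homogeneity we may assume that $u,v$ are positive with mean $1$. Put
\[
M=\tfrac12\log\big(\langle u,K_\sigma u\rangle\langle v,K_\sigma v\rangle\big),\qquad J(a)=\E[a\log K_\sigma a].
\]
In the spirit of Gross \cite{Gross}, we deform the functions along with the operator. The map $w\mapsto\log K_\sigma e^w$ is $1$-Lipschitz in the supremum norm. Hence the equation $(\sigma-t)\dot w=\log K_\sigma e^w$ with $w(\rho)=\log u$ has a solution on all of $[0,\rho]$. The function $a=a(t)=e^w/\E e^w$ is positive, has mean $1$, and satisfies
\begin{equation}\label{=flow}
(\sigma-t)\,\dot a=a\big(\log K_\sigma a-J(a)\big),\qquad a(\rho)=u.
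\end{equation}
Define $b=b(t)$ from $v$ in the same way.

By \eqref{=flow},
\[
(\sigma-t)\frac{d}{dt}\langle a,K_\sigma a\rangle=2\,\E\big[a\,(K_\sigma a)\big(\log K_\sigma a-J(a)\big)\big].
\]
This is twice the covariance of $K_\sigma a$ with its own logarithm under the density $a$, so it is non-negative. With Jensen's inequality we get $J(a)\le\log\langle a,K_\sigma a\rangle\le\log\langle u,K_\sigma u\rangle$. The same holds for $b$, and so
\begin{equation}\label{=J}
J(a)+J(b)\le2M\qquad\text{on }[0,\rho].
\end{equation}

Next apply Lemma \ref{lem:rate} to $a,b$ at the parameter $t$, and average over the clocks with $X$ fixed. Joint convexity of $x\log(x/y)$ gives
\[
(\sigma-t)\langle a,\dot K_tb\rangle\ge
\E\Big[a\,(K_tb)\log\frac{K_tb}{K_\sigma a}\Big]+\E\Big[b\,(K_ta)\log\frac{K_ta}{K_\sigma b}\Big].
\]
Let $Z(t)=\langle a,K_tb\rangle$, so that $\dot Z=\langle a,\dot K_tb\rangle+\langle\dot a,K_tb\rangle+\langle K_ta,\dot b\rangle$. By \eqref{=flow} the terms with $\log K_\sigma a$ and $\log K_\sigma b$ cancel, leaving
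\begin{align*}
(\sigma-t)\dot Z&\ge\E[a\,(K_tb)\log K_tb]+\E[b\,(K_ta)\log K_ta]-\big(J(a)+J(b)\big)Z\\
&\ge2Z(\log Z-M).
\end{align*}
The last step uses \eqref{=J} and Jensen's inequality under the densities $a$ and $b$. Thus $(\sigma-t)^2(\log Z-M)$ is increasing in $t$. Since $Z(0)=1$, comparing $t=\rho$ with $t=0$ gives $\eta\log Z(\rho)+(1-\eta)M\ge0$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For $h\notin A$ we have $f_{A\cup h}=f_A+(X_h-p_h)(\partial_hf)_A$, and hence
\begin{equation}\label{=step}
\partial_h(f\star g)(A)=p_h(1-p_h)\,(\partial_hf\star\partial_hg)(A)\ge0.
\end{equation}
This is the computation of \cite{DSW}, and it gives $\Delta,W\ge0$. Also $\Delta=\langle f_U-f_T,g_U-g_T\rangle\le V$.

Replacing $f,g$ by the increasing functions $f_U,g_U$, we may assume $U=H$. Adding weight to singletons can only raise $W$, so we may assume $\ell_h=1$ for all $h\notin T$. We may also assume $W>0$. Put
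\[
\gamma_{fg}(\rho)=\E\big[f\star g(T\cup R_\rho)\big],
\]
and define $\gamma_{ff},\gamma_{gg}$ likewise.

Let $\omega$ range over the triples $(S,h,z)$, where $h\in S$ and $z$ is a value of $X_{T\cup S_{<h}}$, and put $m_\omega=\lambda_S\,p_h(1-p_h)\Pr(z)$. Let $u_\omega,v_\omega$ be the functions obtained from $\partial_hf,\partial_hg$ by substituting $z$ for those coordinates. They are non-negative because $f,g$ are increasing. Let $K^h_\rho$ be the operator of the pool $R^h_\rho$, which also comes from a packing. By \eqref{=der} and \eqref{=step},
\begin{equation}\label{=rep}
\gamma_{fg}'(\rho)=\sum\nolimits_\omega m_\omega\langle u_\omega,K^h_\rho v_\omega\rangle,
\end{equation}
and similarly for $\gamma_{ff}'$ and $\gamma_{gg}'$. By \eqref{=gen}, $W=\gamma'_{fg}(0)=\sum_\omega m_\omega\,\E u_\omega\,\E v_\omega$.

Put $B(\sigma)=\big(\gamma_{ff}'(\sigma)\gamma_{gg}'(\sigma)\big)^{1/2}$. As $\rho\to1$ the pool fills $H\setminus T$. This and the Cauchy-Schwarz inequality give
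\begin{equation}\label{=int}
\int_0^1\gamma_{fg}'(\rho)\,d\rho=\Delta,\qquad\int_0^1B(\sigma)\,d\sigma\le V.
\end{equation}
Apply Lemma \ref{lem:key} for each $\omega$, and sum by H\"older's inequality with exponents $1/\eta$, $2/(1-\eta)$, $2/(1-\eta)$. We obtain
\begin{equation}\label{=holder}
W\le\gamma_{fg}'(\rho)^{\eta}B(\sigma)^{1-\eta},\qquad 0<\rho<\sigma<1,\quad\eta=(1-\rho/\sigma)^2.
\end{equation}
In particular $\gamma_{fg}'>0$, so $\Delta>0$. Letting $\rho\to\sigma$ gives $B(\sigma)\ge W$, so $W\le V$ by \eqref{=int}.

Fix $\sigma$ and put $L=\log(B(\sigma)/W)\ge0$. In terms of $y=1/\eta-1$, inequality \eqref{=holder} says that $\gamma_{fg}'(\rho)\ge We^{-Ly}$. Integrate over $0<\rho<\sigma$, using $\rho=\sigma(1-(1+y)^{-1/2})$ and $1+y\le e^y$:
\[
\Delta\ge\frac{W\sigma}{2}\int_0^\infty e^{-Ly}(1+y)^{-3/2}\,dy\ge\frac{W\sigma}{2L+3}.
\]
With $\kappa=W/\Delta$, we have shown that $B(\sigma)\ge W\max\{1,e^{(\kappa\sigma-3)/2}\}$ for every $\sigma\in(0,1)$. By \eqref{=int},
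\[
\frac V\Delta\ge\int_0^\kappa\max\{1,e^{(x-3)/2}\}\,dx .
\]
If $\kappa\le2$, then \eqref{=main} follows from $\Delta\le V$. If $\kappa>2$, then since $e^{-1/2}>1/2$,
\[
\frac V\Delta\ge2+\int_2^\kappa\tfrac12e^{x/2-1}\,dx>e^{\kappa/2-1}.
\]
Thus $\kappa\le2\log(eV/\Delta)$, which is \eqref{=main}.
\end{proof}

The theorem is not confined to coins.

\begin{corollary}\label{cor:chains}
Theorem \ref{th:main} holds, with $f\star g(S)=\E[f_Sg_S]$, when the $X_h$ are independent variables with values in finite totally ordered sets. Moreover, if $W>0$ then
\[
\Delta\ge\frac{W}{8\log(eV/W)}.
\]
\end{corollary}

\begin{proof}
A variable $Y$ with support $\{0,\dots,m\}$ can be realized as the length of the initial run of heads among $m$ independent coins, the $j$-th of which has bias $\Pr(Y\ge j\mid Y\ge j-1)$. This is an increasing function of the coins. Replace each $h$ by such a block of coins, and each set by the union of its blocks. Loads and conditional expectations are unchanged, which proves the first claim.

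Put $x=W/V\le1$ and $s=\Delta/V$. Then $x\le2s\log(e/s)\le4\sqrt s$. Hence $\log(e/s)\le\log(16e/x^2)\le4\log(e/x)$, and so $x\le8s\log(e/x)$.
\end{proof}

Taking $T=\emptyset$, $U=H$, weight $1$ on each singleton, and $\|f\|_2,\|g\|_2\le1$, we get the improvement of \cite{DNS} stated in the introduction.

Lemma \ref{lem:rate} has a second consequence. We write $\|u\|_s=(\E u^s)^{1/s}$ also for $0<s<1$.

\begin{theorem}\label{th:rev}
For independent finite-valued $X_h$, any packing, any $u,v\ge0$ and $0\le\rho<1$,
\[
\langle u,K_\rho v\rangle\ge\|u\|_{1-\rho}\,\|v\|_{1-\rho}.
\]
\end{theorem}

\begin{proof}
We may assume $u,v>0$. For $0\le t\le\rho$ put $a=u^{(1-\rho)/(1-t)}$, $b=v^{(1-\rho)/(1-t)}$ and $Z(t)=\langle a,K_tb\rangle$. Apply Lemma \ref{lem:rate} to $a,b$ with $R=R_t$ and $Q=R_\sigma$. Since $R\subseteq Q$, Jensen's inequality given the clocks and $X_Q$ shows that $\E[a\,b_R\log a_Q]\le\E[a\,b_R\log a]$, and likewise with $a,b$ exchanged. Letting $\sigma\to1$, we get
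\[
(1-t)\langle a,\dot K_tb\rangle\ge\E[a_Rb_R\log(a_Rb_R)]-\langle a\log a,K_tb\rangle-\langle K_ta,b\log b\rangle.
\]
The first term on the right is at least $Z\log Z$. Also $(1-t)\dot a=a\log a$ and $(1-t)\dot b=b\log b$. Hence $(1-t)\dot Z\ge Z\log Z$, so $(1-t)\log Z$ is increasing. Now compare $t=\rho$ with $t=0$.
\end{proof}

With weight $1$ on each singleton, $R_\rho$ contains each $h$ independently with probability $\rho$, and $K_\rho$ is the usual resampling operator. In this case the common exponent $1-\rho$ cannot be raised, on any product space with more than one point. Indeed, let $\chi$ be a function of one coordinate with mean $0$ and variance $1$, and take $u=1+\varepsilon\chi$, $v=1-\varepsilon\chi$. Then $\langle u,K_\rho v\rangle=1-\rho\varepsilon^2$, while $\|u\|_s\|v\|_s=1-(1-s)\varepsilon^2+O(\varepsilon^3)$.

It remains to prove the propositions.

\subsection{Proof of Proposition \ref{prop:lottery}}\label{pf:lottery}

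\begin{proof}
The weights $\lambda_S=\Pr(\mathbf S=S)/\delta$ form a packing. Apply \eqref{=intro}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}\label{pf:sharp}

The example combines the pair of opposite thresholds used by Talagrand \cite{Talagrand} with the standard tribes construction and its dual (cf.\ \cite{KKM}).\medskip

\begin{proof}
We may assume $c\ge0$. Let $\varphi$ be the standard normal density, let $\varepsilon=\int_t^\infty\varphi$, and take $N=\lceil1/\varepsilon\rceil$. Let $Y_j$ be the score of district $j$. We have
\[
\Gamma(\{h\})=\frac{\Cov(f,X_h)\Cov(g,X_h)}{p(1-p)},
\]
so by symmetry $\sum_h\Gamma(\{h\})=N\Cov(f,Y_1)\Cov(g,Y_1)$. Also
\[
\Gamma(H)=\Pr(f=0)\Pr(g=1)-\Pr(f=0,\,g=1).
\]
Fix $t$ and let $m\to\infty$. The scores have variance $1$, so they are uniformly integrable, and the central limit theorem gives
\[
\sum\nolimits_h\Gamma(\{h\})\to N(1-\varepsilon)^{2N-2}\varphi(t)^2,\qquad
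\Gamma(H)\to D:=(1-\varepsilon)^{2N}-(1-2\varepsilon)^N.
\]
By the mean value theorem,
\[
N\varepsilon^2(1-2\varepsilon)^{N-1}\le D\le N\varepsilon^2(1-\varepsilon)^{2N-2}.
\]
The upper bound shows that the limit of $\sum_h\Gamma(\{h\})/\Gamma(H)$ is at least $\varphi(t)^2/\varepsilon^2\ge t^2$. The lower bound shows that $\log(1/D)\le\log(1/\varepsilon)+O(1)=(1+o(1))t^2/2$ as $t\to\infty$. Since $f,g$ are Boolean, $r\ge\Gamma(H)$. So it suffices to choose $t$ with $t^2>C+c\log(1/D)$, and then to take $m$ large.
\end{proof}

\subsection{Proof of Proposition \ref{prop:mil}}\label{pf:mil}

\begin{proof}
Apply Theorem \ref{th:rev}, with weight $1$ on each singleton, to the indicator functions $u,v$ of $\mathcal A,\mathcal B$. The probability of success is $\langle u,K_\rho v\rangle$, and $\pi=\E u\,\E v$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:many}}\label{pf:many}

\begin{proof}
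We have $\Phi(S)=\E\prod_k(f_k)_S$. Let $h\notin A$ and fix $X_A$. Let $a_k$ and $b_k$ be the values of $(f_k)_{A\cup h}$ at $X_h=0$ and $X_h=1$, and let $c_k=(f_k)_A$. With $p=p_h$, telescoping gives
\[
(1-p)\prod_ka_k+p\prod_kb_k-\prod_kc_k
=p(1-p)\sum_j\Big(\prod_{k<j}b_k-\prod_{k<j}a_k\Big)(b_j-a_j)\prod_{k>j}c_k.
\]
Telescoping the first bracket in the sum as well, we find
\begin{equation}\label{=manystep}
\partial_h\Phi(A)=p_h(1-p_h)\sum_{i<j}\E\prod_k\big(f_k^{hij}\big)_A.
\end{equation}
Here $f_k^{hij}$ is $\partial_hf_k$ for $k=i,j$; it is $f_k$ with $X_h$ set to $0$ for $k<i$, and with $X_h$ set to $1$ for $i<k<j$; and it is $f_k$ for $k>j$. All these functions take values in $[0,1]$.

Let $W$ be the sum that we wish to bound. As before we may assume that all loads are $1$ and that $W>0$. Let $\omega=(S,h,z)$ and $m_\omega$ be as in the proof of Theorem \ref{th:main}, with $T=\emptyset$. For $\nu=(\omega,i,j)$ with $i<j$, let $u_{\nu k}$ be $f_k^{hij}$ with $z$ substituted, and put $w_\nu=m_\omega\prod_k\E u_{\nu k}$. Discard the $\nu$ with $w_\nu=0$, which contribute nothing, and put $v_{\nu k}=u_{\nu k}/\E u_{\nu k}$. By \eqref{=der} and \eqref{=manystep}, the function $\gamma(\rho)=\E\,\Phi(R_\rho)$ satisfies
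\[
\gamma'(\rho)=\sum_\nu w_\nu\,\E\prod_k(v_{\nu k})_{R^h_\rho}\ge0,\qquad\sum_\nu w_\nu=W,\qquad\int_0^1\gamma'=\Delta.
\]

Put $\Theta_\nu=\prod_k\langle v_{\nu k},K^h_{1/2}v_{\nu k}\rangle^{1/2}\ge1$. By Jensen's inequality $u\star u$ is increasing for every $u$, so \eqref{=rep} shows that $\gamma'_{f_if_i}$ is increasing. Hence $\gamma'_{f_if_i}(1/2)\le2\Var f_i\le1/2$. Using $u_{\nu k}\le1$ for $k\ne i,j$, and then the Cauchy-Schwarz inequality, we get
\begin{equation}\label{=theta}
\sum_\nu w_\nu\Theta_\nu\le\sum_{i<j}\big(\gamma'_{f_if_i}(1/2)\,\gamma'_{f_jf_j}(1/2)\big)^{1/2}\le\frac{n^2}{4}.
\end{equation}
In particular $L=\log(n^2/W)>1$.

Let $\rho\le1/2$ and $v=v_{\nu k}$. Convexity (Lemma \ref{lem:shearer}) and Jensen's inequality give
\[
\E\,d_v(R^h_\rho)\le2\rho\,\E\,d_v(R^h_{1/2})\le2\rho\log\langle v,K^h_{1/2}v\rangle.
\]
Pinsker's inequality says that $\E(1-v_A)_+\le(d_v(A)/2)^{1/2}$. Also $\prod_kx_k\ge1-\sum_k(1-x_k)_+$ for $x_k\ge0$. Combining these facts with the Cauchy-Schwarz inequality,
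\[
\E\prod_k(v_{\nu k})_{R^h_\rho}\ge1-\Big(\frac n2\sum_k\E\,d_{v_{\nu k}}(R^h_\rho)\Big)^{1/2}\ge1-\sqrt{2n\rho\log\Theta_\nu}.
\]
Since $\sqrt{\log x}$ is concave and increasing for $x\ge1$, \eqref{=theta} now gives $\gamma'(\rho)\ge W(1-\sqrt{2n\rho L})$. Integrating up to $\rho=1/(2nL)<1/2$, we obtain $W\le6nL\Delta$. If $W\ge\Delta$ then $L\le\log(n^2/\Delta)$ and we are done. If $W<\Delta$ the claim is immediate, because $\Delta\le1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:core}}\label{pf:core}

\begin{proof}
We use the duality argument of Bondareva and Shapley \cite{Bondareva,Shapley}. Consider the linear program that minimizes $\sum_h\zeta_h$ subject to $\zeta_h\ge0$ and $\sum_{h\in S}\zeta_h\ge\Gamma(S)$ for all $S$. Its dual maximizes $\sum_S\lambda_S\Gamma(S)$ over packings, so its value is at most $\Lambda\Gamma(H)$ by \eqref{=intro}. Divide an optimal $\zeta$ by $\Lambda$, and give what is left of $\Gamma(H)$ to any one agent.

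Conversely, if such payments exist with a factor $\Lambda'$, then $\sum_h\Gamma(\{h\})\le\Lambda'\Gamma(H)$. So the last claim follows from Proposition \ref{prop:sharp}.
\end{proof}

\section{Remarks}

\subsection{Overlapping Coalitions}

A packing can detect gains that are missed by single agents, and even by disjoint groups. Let $H$ be the set of edges of the complete graph on $m\ge3$ vertices, let all $p_h=p$, and let $S_j$ be the set of edges at vertex $j$. Take
\[
f(A)=g(A)=(mp^{m-1})^{-1/2}\,\#\{j:S_j\subseteq A\}.
\]
Then $f\star g(S)=\frac1m\sum_{i,j}p^{\,m-1-|S_i\cap S_j\cap S|}$. As $p\to0$, the gain $\Gamma(S)$ therefore tends to the fraction of the $S_j$ that are contained in $S$. In the limit $\Gamma(H)=1$, while the sum over singletons is $0$. Any two of the $S_j$ meet, so the gains of disjoint groups total at most $1/m$. But weight $1/2$ on each $S_j$ is a packing, and it gives $W=1/2$.

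\subsection{The Role of the Hypotheses}

Monotonicity of $f$ and $g$ enters the proof of Theorem \ref{th:main} only through the signs of $\partial_hf$ and $\partial_hg$. These derivatives need not be monotone themselves, which is why Lemma \ref{lem:key} had to be proved for arbitrary non-negative functions. Independence of the agents is used throughout, in particular in Lemma \ref{lem:shearer}, and we make no claim for dependent risks.

\end{document}
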